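# A Short Proof of Asymptotic Normality in Correlated Random Coefficient Models without Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centorrino, Ullah and Xue (2019) state that a sieve estimator of average partial effects in a correlated random coefficient model is asymptotically normal, with covariance matrix $\Phi^{-1}\Omega\Phi^{-1}$. We give a short proof based on second moments and the classical limit theorems. The expansion of one square replaces the matrix Bernstein inequality, and one of the two growth conditions on the sieve is dropped. The statement presupposes that $\Phi$ is invertible. We show that this does not follow from the original assumptions, and that the estimator can be inconsistent without it. In that case, the same proof gives a normal limit under a different normalization.

## 1. Introduction

Random coefficients let the response to a regressor differ across individuals. When that response is correlated with the regressor, least squares no longer estimates its average. Centorrino, Ullah and Xue (2019), henceforth CUX, address this problem without instruments. Their model is

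$$Y_i=\alpha_i+X_i\beta_i,$$

with $X_i\in\mathbb R^p$ a row vector. Under their restrictions, it has the reduced form

$$Y_i=W_i\delta+X_ib(X_i)+U_i,\qquad E[U_i\mid X_i]=0. \tag{1}$$

Here $W_i=W(X_i)$, and the row vector $W(x)$ lists $1$, the coordinates $x_j$, and the products $x_jx_l$ with $j<l$. Each entry of $b$ is additive: $b_l(x)=\sum_jb_{lj}(x_j)$. When the intercept is exogenous, $\delta$ contains the average partial effects.

The main theorem of CUX, their Theorem 3.1, says that a sieve estimator of $\delta$ satisfies

$$\sqrt n(\hat\delta-\delta)\overset{d}{\longrightarrow}N(0,\Phi^{-1}\Omega\Phi^{-1}).$$

The closest earlier result is Theorem 2.1 of Ahmad, Leelahanon and Li (2005). Like Newey (1997), they require $\zeta_K^2K/n\to0$, where $K$ is the number of basis functions and $\zeta_K$ bounds their norm. They also require a rate of approximation for the projection of $W$.

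CUX allow $\zeta_K^2K/n=O(1)$, together with $\zeta_K^2\log K/n\to0$. Following Belloni et al. (2015) and Chen and Christensen (2015), they show that the sample moment matrices converge in operator norm. Their proof uses seven lemmas, among them the matrix Bernstein inequality (Tropp, 2015a), and a rate theorem for the estimator of $b$. Even the more elementary proofs of such matrix bounds need symmetrization and trace inequalities (Oliveira, 2010; Tropp, 2015b).

Our proof does not show that any matrix of growing size converges. It needs only a crude lower bound on one eigenvalue, and this follows from the inequality

$$|e+(y-a'e)a|^2\le|e|^2+y^2-(a'e)^2,\qquad |a|\le1, \tag{2}$$

for vectors $a,e$ and a scalar $y$. To check (2), expand the left side and replace $|a|^2$ by $1$. We use no rate for the estimator of $b$ or for the projection of $W$, and we drop the condition $\zeta_K^2K/n=O(1)$.

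The ingredients have precedents.

- Inequality (2) is the energy bound for the least-mean-squares filter (Hassibi, Sayed and Kailath, 1996).
- Its first use below is the contraction argument of Strohmer and Vershynin (2009) for the randomized Kaczmarz method; see also Huang et al. (2020, Section 7.1). Its second use is a variant of Lemma 2 of Sen (2011).
- The treatment of the bias through an idempotent matrix follows Donald and Newey (1994). Lemma A.3 is in the spirit of the norm inequalities of Stone (1985).

We are not aware of an earlier proof that combines the two uses of (2) to replace matrix concentration in series regression.

Two qualifications concern the statement itself. First, CUX write $\Phi^{-1}$ without listing invertibility as an assumption. We must assume it, since Proposition 3.2 shows that their listed assumptions do not even imply consistency. Second, CUX normalize the support to $[0,1]^p$, although their Assumption 2.1(iv) keeps every regressor away from zero. We prove the theorem for general bases on every product support that satisfies that assumption, and for polynomials and splines on every box, including $[0,1]^p$. In the remaining cases we need an eigenvalue bound that their proof also uses, without stating it.

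Section 2 treats identification, Section 3 states the limit theorems, and Section 4 concludes. Proofs are in the Appendix. The proof of the main theorem consists of Sections A.2–A.3 and Lemmas A.1–A.2.

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Functions on the support $\mathcal X$ of $X_i$ are viewed as random variables under the law of $X_i$. Thus $\|f\|^2=E|f(X_i)|^2$, and orthogonality of functions refers to this norm. We let $\|f\|_\infty=\sup_{\mathcal X}|f|$. A bold letter stacks the $n$ sample values as rows, and $A\succeq B$ means that $A-B$ is positive semidefinite. The constant $C$ may change between occurrences but does not depend on $n$ or $K$.

## 2. Identification

The following condition, CUX Assumption 3.2(i), is maintained throughout.

**Assumption 2.1.** *The support $\mathcal X$ is compact, and $X_i$ has a density that is bounded above and away from zero on $\mathcal X$.*

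We call $\mathcal X$ a *product support* if $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$, and a *box* if the factors are intervals. Let

$$\mathcal L_l=\operatorname{span}\{1,\ x_m: m\ne l\}.$$

CUX normalize each $b_l$ to be orthogonal to $\mathcal L_l$. On a product support, the only remaining obstacle to identification is the identity $x_j\cdot(1/x_j)=1$.

**Proposition 2.1.** *Let $\mathcal X$ be a product support. For each $j$, let $\mathcal M_j$ be a linear subspace of $L^2(\mathcal X_j)$ that contains the constants but not $1/x_j$. Then $(\delta,b)$ is identified among the parameters with square integrable components, $b_{jj}\in\mathcal M_j$ and $b_l\perp\mathcal L_l$.*

*Remark 1.* If $\mathcal X_j$ is an interval containing zero, we may take $\mathcal M_j=L^2(\mathcal X_j)$. If $0\notin\mathcal X_j$, differentiability at zero, which CUX assume, does not exclude $1/x_j$ on $\mathcal X_j$. Analyticity on an interval containing both $0$ and $\mathcal X_j$ does exclude it.

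## 3. Estimation

The observations $(Y_i,X_i)$, $i=1,\dots,n$, are i.i.d. and satisfy (1).

### 3.1. The sieve estimator

For each pair $(l,j)$, let $\tilde\psi_{lj}(x_j)$ be a vector of $K$ basis functions, each orthogonal to $\mathcal L_l$. As in CUX, the basis is nonrandom. Let $\mathcal V_K$ be the span of the $p^2K$ entries of the vectors $x_l\tilde\psi_{lj}(x_j)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{\mathbf v:v\in\mathcal V_K\}$. The profile least squares estimator of CUX is

$$\hat\delta=\big(\mathbf W'(I-\Pi)\mathbf W\big)^{-1}\mathbf W'(I-\Pi)\mathbf Y.$$

It may be defined arbitrarily when the inverse does not exist.

Given a smoothness class $\mathcal B$, let $\mathcal V$ be the closed span of the functions $x_lg(x_j)$ with $g\in\mathcal B$ and $g\perp\mathcal L_l$. Let $R$ and $R_K$ be the residuals from projecting the entries of $W$ on $\mathcal V$ and $\mathcal V_K$, respectively. With $\sigma^2(x)=E[U_i^2\mid X_i=x]$, put

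$$\Phi=E[R'R],\qquad\Omega=E[\sigma^2R'R].$$

Define $\Phi_K$ and $\Omega_K$ from $R_K$ in the same way.

### 3.2. Asymptotic properties

**Assumption 3.1.**

- *(i) The function $\sigma^2$ is bounded.*
- *(ii) $\|v\|_\infty\le C\zeta_K\|v\|$ for all $v\in\mathcal V_K$, where $\zeta_K\ge1$.*
- *(iii) $K\to\infty$ and $\zeta_K^2\log K/n\to0$.*
- *(iv) For some $v_K\in\mathcal V_K$, the remainder $r(x)=xb(x)-v_K(x)$ satisfies $\|r\|=O(s_K)$.*

**Assumption 3.2.** *$\mathcal V_K\subset\mathcal V$, and the distance from each $v\in\mathcal V$ to $\mathcal V_K$ tends to zero.*

Parts (i), (iii) and (iv) are contained in CUX Assumptions 3.2–3.3, because $x$ and the density are bounded. Assumption 3.2 makes precise their presumption that the sieve is dense. Part (ii) is verified in Proposition 3.1.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\Phi$ be invertible. If $\sqrt n\,s_K\to0$, then*

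$$\sqrt n(\hat\delta-\delta)\overset{d}{\longrightarrow}N(0,\Phi^{-1}\Omega\Phi^{-1}).$$

CUX bound each block of the basis separately. Their Assumption 3.3(i)–(ii) gives

$$\|g\|_\infty\le\zeta_K\|g\|\qquad\text{for all }g\in\operatorname{span}\tilde\psi_{lj}\text{ and all }l,j. \tag{3}$$

Their Assumption 2.1(iv) bounds the eigenvalues of $E[x'x\mid x_j]$ from below. The $j$th diagonal entry of this matrix is $x_j^2$, so that

$$\min_j\inf_{\mathcal X}|x_j|>0. \tag{4}$$

**Proposition 3.1.** *Assumption 3.1(ii) holds in each of the following cases.*

- *(a) $\mathcal X$ is a product support, (3), (4) and Assumption 3.2 hold, and $\Phi$ is invertible.*
- *(b) $\mathcal X$ is a box. The basis consists either of polynomials of degree $O(K)$, with $\zeta_K=K$, or of splines of fixed degree with knots at least $1/(CK)$ apart, with $\zeta_K=\sqrt K$.*
- *(c) Inequality (3) holds. After each block $\tilde\psi_{lj}$ is orthonormalized, the Gram matrix $\mathbf P^o$ of all the functions $x_l\tilde\psi_{lj}$ satisfies $\mathbf P^o\succeq I/C$.*

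*In cases (a) and (b), the bound holds on the larger space $\mathcal F_K=\operatorname{span}W+\mathcal V_K$. In case (b), $\Phi_K$ is invertible.*

Theorem 3.1 and case (a) together give the theorem of CUX under their own hypotheses on the basis. Case (c) allows any support; its eigenvalue bound is the one used tacitly in CUX Lemma A.1. For splines, we allow $K\log K=o(n)$, whereas CUX require $K^2=O(n)$.

*Example 1 (An invertible $\Phi$).* Let $\mathcal X=[1,2]^2$, and suppose that $\operatorname{Cov}(1/x_1,x_2)$ and $\operatorname{Cov}(1/x_2,x_1)$ are nonzero. The density $(x_1+x_2)/3$ has this property. Take $f=Wt+\sum x_lg_{lj}(x_j)$ with $g_{lj}\perp\mathcal L_l$.

By Lemma A.3, $g_{12}$ is within $C\|f\|$ of $\mathcal L_1$, so $\|g_{12}\|\le C\|f\|$. The same lemma gives $\|g_{11}+c_0/x_1+c_1\|\le C\|f\|$ for some $c_0,c_1$. Taking the covariance with $x_2$ bounds $c_0$, and taking the mean then bounds $c_1$. Hence $\|g_{11}\|\le C\|f\|$. The other two components are symmetric. Therefore $|t|\le C\|f\|$, and minimizing over the $g_{lj}$ gives $\Phi\succeq I/C$.

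### 3.3. Models with singular $\Phi$

In Example 1, dependence makes the orthogonality of each component a real restriction on $b$. Without such a restriction, $\Phi$ is singular.

**Proposition 3.2.**

- *(a) Let $\mathcal B$ contain the polynomials. Then $\Phi$ is singular if $p=1$ or the regressors are independent. It is singular for every design if $\mathcal V$ is instead defined by requiring only the sums $\sum_jg_{lj}$ to be orthogonal to $\mathcal L_l$.*
- *(b) Let $p=1$, and write $\hat\delta=(\hat\alpha,\hat\beta)'$ and $\hat b$ for the sieve estimators. Let $X_i$ be uniform on $[c-1,c]$, let $\beta_i=0$, and let $\alpha_i\sim N(0,1)$ be independent of $X_i$. Use the orthonormal Legendre polynomials of degrees $1,\dots,K$ on this interval, with $K=\lceil\log_2n\rceil$. If $c=1$, then $\sqrt n|\hat\beta|\to\infty$ in probability. If $c=2$, then $|\hat\beta|\to\infty$ and $\|\hat b\|\to\infty$ in probability.*

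In part (b), $\delta=0$, $b=0$, $\sigma^2=1$ and $s_K=0$, and (3) holds with $\zeta_K=K+1$. The design with $c=2$ therefore satisfies CUX Assumptions 2.1 and 3.1–3.3, with suprema taken over its support. Those assumptions imply neither root-$n$ normality nor the rate for $\hat b$ in CUX Theorem 3.2. The design with $c=1$ shows that moving the support to $[0,1]$ does not restore root-$n$ normality.

Singular information of this kind is known for panel models with correlated random coefficients (Chamberlain, 1992; Graham and Powell, 2012; Chen, Jin and Ren, 2026). As for other series functionals (Newey, 1997; Belloni et al., 2015), normality survives if we normalize by the sieve variance.

**Theorem 3.2.** *Let Assumption 3.1 hold, with part (ii) valid on $\mathcal F_K$, and let $\Phi_K$ be invertible. Suppose that $\sigma^2$ is bounded away from zero and that $E[|U_i|^m\mid X_i]\le C$ for some $m>2$. If $\sqrt n\,s_K\to0$, then*

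$$\sqrt n\,\Omega_K^{-1/2}\Phi_K(\hat\delta-\delta)\overset{d}{\longrightarrow}N(0,I).$$

By Proposition 3.1(b), this covers polynomials and splines on any box, including the case of one regressor.

## 4. Conclusions

Asymptotic normality of the CUX estimator rests on one fact: a function orthogonal to the sieve in the population has a negligible projection on it in the sample. Inequality (2) proves this fact under the growth condition $\zeta_K^2\log K/n\to0$. The root-$n$ statement also needs an invertible $\Phi$. This fails for a single regressor with an unrestricted smooth coefficient, where Theorem 3.2 supplies the appropriate normalization.

## References

Ahmad, I., Leelahanon, S. and Li, Q. (2005). Efficient estimation of a semiparametric partially linear varying coefficient model. *Annals of Statistics*, 33, 258–283.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. *Journal of Econometrics*, 186, 345–366.

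Centorrino, S., Ullah, A. and Xue, J. (2019). Semiparametric estimation of correlated random coefficient models without instrumental variables. arXiv:1911.06857.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica*, 60, 567–596.

Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics*, 188, 447–465.

Chen, Y., Jin, H. and Ren, Y. (2026). Local polynomial estimation in irregular correlated random coefficient panel data models. arXiv:2610.32846.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis*, 50, 30–40.

Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*, 80, 2105–2152.

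Hassibi, B., Sayed, A. H. and Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44, 267–280.

Huang, D., Niles-Weed, J., Tropp, J. A. and Ward, R. (2020). Matrix concentration for products. arXiv:2003.05437.

Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics*, 79, 147–168.

Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. arXiv:1004.3821.

Sen, P. (2011). Achieving the Han–Kobayashi inner bound for the quantum interference channel by sequential decoding. arXiv:1109.0802.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Annals of Statistics*, 13, 689–705.

Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15, 262–278.

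Tropp, J. A. (2015a). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 1–230.

Tropp, J. A. (2015b). The expected norm of a sum of independent random matrices: An elementary approach. arXiv:1506.04711.

## A. Appendix

### A.1. Proof of Proposition 2.1

The difference $(t,g)$ of two observationally equivalent parameters satisfies $Wt+\sum x_lg_{lj}(x_j)=0$ almost surely. By Lemma A.3, $g_{lj}$ is affine for $l\ne j$, and $x_jg_{jj}=c_0+c_1x_j$. Then $c_0/x_j\in\mathcal M_j$, so $c_0=0$ and $g_{jj}$ is constant. Thus $\sum_jg_{lj}$ belongs to $\mathcal L_l$. It is also orthogonal to $\mathcal L_l$, so it vanishes. Finally, $Wt=0$ forces $t=0$, because $X_i$ has a density. ∎

### A.2. Preamble

We use two consequences of Markov's inequality. First, $E|\mathbf f|^2=n\|f\|^2$, so $|\mathbf f|=O_P(\sqrt n\|f\|)$, even if the function $f$ depends on $n$.

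Second, let the matrix $\mathbf A$ depend only on $X_1,\dots,X_n$. Then $E[|\mathbf A'\mathbf U|^2\mid X_1,\dots,X_n]\le C|\mathbf A|^2$, so

$$|\mathbf A|=o_P(\sqrt n)\quad\Longrightarrow\quad\mathbf A'\mathbf U=o_P(\sqrt n). \tag{5}$$

Put $\hat{\mathbf R}=(I-\Pi)\mathbf W$. The matrix $I-\Pi$ annihilates the sample values of every element of $\mathcal V_K$. Hence $\hat{\mathbf R}=(I-\Pi)\mathbf R_K$ and, whenever the inverse exists,

$$\hat\delta-\delta=(\hat{\mathbf R}'\hat{\mathbf R})^{-1}\hat{\mathbf R}'(\mathbf U+\mathbf r). \tag{6}$$

### A.3. Proof of Theorem 3.1

The entries of $W-R$ lie in $\mathcal V$, and $R_K-R$ is their residual after projection on $\mathcal V_K$. So $\|R_K-R\|\to0$ by Assumption 3.2. Lemma A.1, with $Z=R_K$, now gives

$$|\hat{\mathbf R}-\mathbf R|\le|\mathbf R_K-\mathbf R|+|\Pi\mathbf R_K|=o_P(\sqrt n).$$

Together with the law of large numbers for $\mathbf R'\mathbf R/n$, this yields $\hat{\mathbf R}'\hat{\mathbf R}/n\to\Phi$ in probability. Next,

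$$\frac{\hat{\mathbf R}'(\mathbf U+\mathbf r)}{\sqrt n}=\frac{\mathbf R'\mathbf U}{\sqrt n}+\frac{(\hat{\mathbf R}-\mathbf R)'\mathbf U}{\sqrt n}+\frac{\hat{\mathbf R}'\mathbf r}{\sqrt n}.$$

The first term converges to $N(0,\Omega)$ by the central limit theorem for i.i.d. vectors. The second is $o_P(1)$ by (5). The third has norm at most $|\hat{\mathbf R}||\mathbf r|/\sqrt n=O_P(\sqrt n\,s_K)=o_P(1)$. Equation (6) and Slutsky's lemma finish the proof. ∎

### A.4. Proof of Proposition 3.1

In cases (a) and (b), decompose $f\in\mathcal F_K$ by Lemma A.3. It suffices to bound the supremum of each summand by $C\zeta_K\|f\|$. This is immediate for $Wt_0$.

(a) Every other summand has norm at most $C\|f\|$ and has the form $Wt+v$, where $v=x_lg(x_j)$ and $g\in\operatorname{span}\tilde\psi_{lj}$. Since $t'\Phi t\le\|Wt+v\|^2$, we get $|t|\le C\|f\|$, and hence $\|v\|\le C\|f\|$. By (3) and (4),

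$$\|v\|_\infty\le C\zeta_K\|g\|\le C\zeta_K\|v\|\le C\zeta_K\|f\|.$$

(b) A polynomial $h$ of degree $k$ on an interval of length $\ell$ satisfies $\sup h^2\le(k+1)^2\ell^{-1}\int h^2$. This follows from Cauchy–Schwarz, since the orthonormal Legendre polynomial of degree $s$ has square at most $(2s+1)/\ell$. Apply this bound to each $h_{lj}$, on $\mathcal X_j$ for polynomials and between consecutive knots for splines.

If $t'\Phi_Kt=0$, then $Wt\in\mathcal V_K$. Proposition 2.1, with $\mathcal M_j$ the piecewise polynomials, gives $t=0$.

(c) For $v=\sum x_lg_{lj}(x_j)\in\mathcal V_K$, the eigenvalue bound says that $\sum\|g_{lj}\|^2\le C\|v\|^2$. Now apply (3) to each term. ∎

### A.5. Proof of Proposition 3.2

(a) Take $c>\sup_{\mathcal X}|x_1|$ and write

$$f_N=(1-x_1^2/c^2)^N=1+x_1h_N(x_1).$$

Then $\|f_N\|\to0$ by dominated convergence. Let $\ell_N$ be the projection of the polynomial $h_N$ on $\mathcal L_1$. If $p=1$ or the regressors are independent, $\ell_N$ is constant, so $x_1(h_N-\ell_N)\in\mathcal V$. Under the alternative definition of $\mathcal V$, this membership always holds.

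Also $1+x_1\ell_N=Wt_N$, where the first entry of $t_N$ is $1$. Hence $|t_N|\ge1$ and $t_N'\Phi t_N\le\|f_N\|^2\to0$.

(b) Here $\mathcal F_K$ consists of the polynomials of degree at most $K+1$. The least squares fit $\hat f$ is almost surely unique once $n\ge K+2$. A polynomial $f$ has parameters

$$\beta(f)=E\Big[\frac{f-f(0)}{x}\Big],\qquad b_f=\frac{f-f(0)}{x}-\beta(f).$$

For a linear functional $L$ on $\mathcal F_K$, write $L(\hat f)=w'\mathbf Y$, where $w$ depends only on the regressors. Least squares reproduces each $f\in\mathcal F_K$, so $w'\mathbf f=L(f)$. Given the regressors, $L(\hat f)$ is therefore centered normal with variance

$$|w|^2\ge L(f)^2/|\mathbf f|^2.$$

Choose $f=(1-x/c)^K$. If $c=1$, then $|\mathbf f|^2\le n$ and $\beta(f)=-\sum_{k\le K}1/k$. So the conditional variance of $\sqrt n\hat\beta$ tends to infinity.

If $c=2$, then $0\le f\le1/n$ on the support, so $|\mathbf f|^2\le1/n$. Moreover,

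$$\beta(f)\to-\log2,\qquad E[xb_f]\to\tfrac32\log2-1\ne0.$$

So the conditional variances of $\hat\beta$ and of $\int_1^2x\hat b(x)\,dx$ tend to infinity. The absolute value of this integral is at most $2\|\hat b\|$. All these variance bounds are nonrandom, and the claims follow. ∎

### A.6. Proof of Theorem 3.2

The entries of $Z=R_K\Phi_K^{-1/2}$ are orthonormal elements of $\mathcal F_K$, so $|Z|\le C\zeta_K$. Consequently,

$$E|\mathbf Z'\mathbf Z/n-I|^2\le E|Z|^4/n\le C\zeta_K^2/n\to0.$$

By Lemma A.1, $\hat{\mathbf R}\Phi_K^{-1/2}=\mathbf Z-\Pi\mathbf Z$ is within $o_P(\sqrt n)$ of $\mathbf Z$. As in Section A.3, (5), (6) and $|\mathbf r|=o_P(1)$ give

$$\sqrt n\,\Phi_K^{1/2}(\hat\delta-\delta)=n^{-1/2}\mathbf Z'\mathbf U+o_P(1).$$

Multiply by $\Gamma=\Omega_K^{-1/2}\Phi_K^{1/2}$, which is bounded because $\Omega_K\succeq\Phi_K/C$. For each $n$, the vectors $\Gamma Z(X_i)'U_i$ are i.i.d. and centered, with identity covariance. They satisfy Lyapunov's condition, since

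$$n^{1-m/2}E|\Gamma Z(X_i)'U_i|^m\le C(\zeta_K^2/n)^{m/2-1}\to0.$$

Lyapunov's central limit theorem gives the result. ∎

### A.7. Additional Lemmas

**Lemma A.1.** *Let Assumption 3.1(ii)–(iii) hold. Let $Z$ be a row vector of functions orthogonal to $\mathcal V_K$, possibly depending on $n$, with $\|Z\|\le C$. Then $|\Pi\mathbf Z|=o_P(\sqrt n)$.*

*Proof.* Let the column vector $q$ list an orthonormal basis of $\mathcal V_K$, of size $J\le p^2K$, and let $\mathbf Q$ have rows $q(X_i)'$. Assumption 3.1(ii), applied to $v=q(x)'q(\cdot)$, gives $|q(x)|\le C\zeta_K$. The terms of $\mathbf Q'\mathbf Z=\sum_iq(X_i)Z(X_i)$ are independent and centered, so

$$E|\mathbf Q'\mathbf Z|^2=nE\big[|q|^2|Z|^2\big]\le Cn\zeta_K^2.$$

Take $\lambda=n/(2\log K)$, which exceeds $\|q\|_\infty^2$ for large $n$. By Lemma A.2, $\mathbf Q'\mathbf Q\succeq\lambda I/4$ with probability at least $1-4p^2/K\to1$. On this event $\Pi=\mathbf Q(\mathbf Q'\mathbf Q)^{-1}\mathbf Q'$, and

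$$|\Pi\mathbf Z|^2\le\frac4\lambda|\mathbf Q'\mathbf Z|^2=O_P(\zeta_K^2\log K)=o_P(n).\qquad∎$$

**Lemma A.2.** *Let $q_1,\dots,q_n\in\mathbb R^J$ be independent, with $E[q_iq_i']=I$ and $|q_i|^2\le\lambda$. Then $\sum_iq_iq_i'\succeq\lambda I/4$ with probability at least $1-4Je^{-n/\lambda}$.*

*Proof.* Note that $\lambda\ge E|q_i|^2=J\ge1$. Put $a_i=q_i/\sqrt\lambda$, $T_0=I$ and $T_i=(I-a_ia_i')T_{i-1}$. Let $u\in\mathbb R^J$.

Apply (2) with $a=a_i$, $e=T_{i-1}u$ and $y=0$. Since $a_i$ is independent of $T_{i-1}$,

$$E|T_iu|^2\le E|T_{i-1}u|^2-E(a_i'T_{i-1}u)^2=(1-1/\lambda)E|T_{i-1}u|^2.$$

Iterating and summing over the coordinate vectors $u$ gives $E|T_n|^2\le Je^{-n/\lambda}$. By Markov's inequality, $|T_n|\le1/2$ with the stated probability.

Now apply (2) with $a=a_i$, $e=u-T_{i-1}u$ and $y=a_i'u$:

$$|u-T_iu|^2\le|u-T_{i-1}u|^2+(a_i'u)^2.$$

On the event $|T_n|\le1/2$, summing over $i$ gives, for every $u$,

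$$\frac1\lambda\sum_i(q_i'u)^2\ge|u-T_nu|^2\ge\frac{|u|^2}4.\qquad∎$$

**Lemma A.3.** *Let $\mathcal X$ be a product support, and let $f=Wt+\sum_{l,j}x_lg_{lj}(x_j)$ with square integrable $g_{lj}$. Then*

$$f=Wt_0+\sum_{l\ne j}x_lh_{lj}(x_j)+\sum_jh_{jj}(x_j),\qquad|t_0|+\sum_{l,j}\|h_{lj}\|\le C\|f\|,$$

*where $h_{lj}-g_{lj}$, for $l\ne j$, and $h_{jj}-x_jg_{jj}$ are affine functions of $x_j$. The constant depends only on the law of $X_i$.*

*Proof.* Let $\mu$ be the uniform distribution on $\mathcal X$. Its coordinates are independent, and its $L^2$ norm is equivalent to $\|\cdot\|$. For $l\ne j$, set

$$\rho_l=\frac{x_l-E_\mu x_l}{\operatorname{Var}_\mu x_l},\qquad h_{lj}=E_\mu[\rho_lf\mid x_j].$$

A term $x_mg_{mj}(x_j)$ of $f$ contributes $g_{lj}$ if $m=l$, and zero otherwise. Every other term of $f$ is affine in $x_j$, and so is its contribution. Thus $h_{lj}-g_{lj}$ is affine.

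It follows that $\tilde f=f-\sum_{l\ne j}x_lh_{lj}$ differs from $\sum_jx_jg_{jj}$ by an element of $\operatorname{span}W$. Set $h_{jj}=E_\mu[\tilde f\mid x_j]$. Then $h_{jj}-x_jg_{jj}$ is affine, and $\tilde f-\sum_jh_{jj}=Wt_0$ for some $t_0$.

Conditional expectation and multiplication by a bounded function are bounded operators on $L^2(\mu)$. Hence each $h_{lj}$, and also $Wt_0$, has norm at most $C\|f\|$. Finally, $|t_0|\le C\|Wt_0\|$, because the entries of $W$ are linearly independent. ∎
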